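# Necessary and Sufficient Conditions for Identifiability of Functional Linear Acyclic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linear Non-Gaussian Acyclic Model (LiNGAM) uses non-Gaussianity to tell cause from effect. Yang, Lee, Zhang and Suzuki extended it to random functions. They stated that, when the forward or the backward operator is invertible, the order of two functions is identifiable exactly when one of them is non-Gaussian. However, the integral operators of functional regression are not invertible, and we show that in infinite dimension both implications can fail even for the identity operator. We replace the statement by a necessary and sufficient condition that covers all bounded operators and any number of functions, without moment or faithfulness assumptions. The main tool is a Darmois–Skitovich theorem for block operators whose blocks need not be invertible. For compact operators the condition can be checked edge by edge, and the causal orders compatible with the distribution are the linear extensions of a single partial order. As a consequence, infinite-dimensional models with generic Hilbert–Schmidt coefficients are identifiable for every nondegenerate noise, Gaussian noise included. We also give a strongly consistent estimator of the causal order.

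## 1 Introduction

In neuroscience, climate research and medicine, each observed variable is often a whole curve. Dependence between two curves does not reveal which one drives the other, so causal discovery has to rely on an asymmetry in the model.

For scalar variables, LiNGAM (Shimizu et al., 2006, 2011) obtains this asymmetry from the Darmois–Skitovich theorem (D-S). Two dependent variables admit linear models with nondegenerate independent noise in both directions only if they are Gaussian. Hoyer et al. (2008) characterized equivalence when some scalar noises are Gaussian. Entner and Hoyer (2012) studied causal orders among random vectors.

Yang et al. (2024) proposed the functional model Func-LiNGAM. Their identifiability theorem rests on the D-S theorem in Banach spaces (Krakowiak, 1985; Myronyuk, 2008) and inherits its invertibility requirement. The recent survey of Ni (2026) records this limitation. Other results for functional data give sufficient conditions within more specific model classes. Zhou et al. (2023) assume that the basis coefficients of the noise are finite Gaussian scale mixtures. Roy et al. (2023) allow cycles and use finite-rank operators. Li and Tan (2026) assume an ordering of the norms of conditional covariance operators.

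Our method is closest to independent subspace analysis. Gutch and Theis (2012a) proved that a finite-dimensional vector with finite covariance has an essentially unique decomposition into irreducible independent parts; see also Courtade (2024). Gutch and Theis (2012b) treated infinitely many scalar sources. We borrow from this literature, and from Blanchard et al. (2006), the idea of first splitting off a maximal Gaussian part. Here that step is carried out in infinite dimension and without moments.

**This paper makes the following contributions.**

- We determine when an invertible operator with arbitrary blocks preserves independence (Theorem 6).
- We give a necessary and sufficient condition for identifying the direction between two random functions, for every bounded operator (Theorem 7). It corrects and extends the theorem of Yang et al. (2024); Examples 1 and 2 show that the correction is needed.
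- We characterize the admissible causal orders of any number of functions. For compact operators we obtain an edgewise criterion and a partial order describing all equivalent models (Theorem 9).
- We determine when generic models are identifiable (Corollary 10), and show that the order of every identifiable model can be learned from samples (Theorem 11).

Section 2 collects background. Section 3 proves the identifiability results, and Section 4 turns them into procedures. Section 5 gives examples, and Section 6 concludes.

## 2 Background

### 2.1 The Functional LiNGAM

Let $h_1,h_2$ be independent random elements of Hilbert spaces $H_1,H_2$, let $T:H_1\to H_2$ be a bounded linear operator, and put

$$f_1=h_1,\qquad f_2=Tf_1+h_2. \tag{1}$$

A bounded linear operator $S:H_2\to H_1$ *reverses* the pair if $f_1-Sf_2$ is independent of $f_2$. The pair is *reversible* if such an $S$ exists. Otherwise its direction is *identifiable*.

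Yang et al. (2024) assume that the noise covariances have positive eigenvalues and that $T$ or $S$ is invertible. They assert that the direction is then identifiable if and only if $f_1$ or $f_2$ is non-Gaussian. Their argument uses the following extension of a theorem of Ghurye and Olkin (1962).

**Proposition 1 (Krakowiak, 1985; Myronyuk, 2008).** *Let $\xi_1,\dots,\xi_m$ be independent random elements of a separable Banach space, and let $A_j,B_j$ be invertible bounded operators. If $\sum A_j\xi_j$ and $\sum B_j\xi_j$ are independent, then every $\xi_j$ is Gaussian.*

To apply it to (1), all of $T$, $S$ and $I-ST$ must be invertible. We will not use it.

### 2.2 Hilbert Spaces

Hilbert spaces are real and separable, and operators are bounded and linear. For $H=H_1\oplus\dots\oplus H_p$ and $V\subseteq\{1,\dots,p\}$, we write $H_V=\bigoplus_{i\in V}H_i$ and let $P_V$ be the coordinate projection, with $P_i=P_{\{i\}}$. The block of an operator $A$ that maps $H_W$ to $H_V$ is $A_{VW}$. We need three standard facts.

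**Proposition 2.**

1. *(Fredholm alternative) If $A$ is compact and $I+A$ is injective, then $I+A$ is invertible.*
2. *(Douglas, 1966) If $\operatorname{ran}A\subseteq\operatorname{ran}B$, then $A=BR$ for some operator $R$.*
3. *A norm-bounded sequence of operators has a subsequence that converges in the weak operator topology, and the limit obeys the same bound.*

### 2.3 Random Functions

A random function is a Borel random element $X$ of a Hilbert space $H$. Its characteristic functional $\varphi_X(u)=\mathbb E e^{\mathrm i\langle u,X\rangle}$ is continuous and determines its law. We call $X$ Gaussian if every $\langle u,X\rangle$ is normal, possibly with variance zero. Jointly Gaussian elements are independent exactly when they are uncorrelated. "Constant" always means almost surely constant.

The vectors $u$ for which $\langle u,X\rangle$ is constant form a closed subspace. Let $\operatorname{sp}(X)$ be its orthogonal complement. Then $AX$ is constant if and only if $A$ vanishes on $\operatorname{sp}(X)$.

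We call $X$ *nondegenerate* if $\operatorname{sp}(X)=H\neq\{0\}$. When a covariance operator exists, this says that all its eigenvalues are positive. Nondegeneracy is preserved by forming tuples of independent elements, by invertible operators, and by passing to blocks.

**Lemma 3.** *Let $\alpha,\gamma$ be random elements of $H$. If $\gamma$ is independent of $\alpha$ and also independent of $\alpha+\gamma$, then $\gamma$ is constant.*

*Proof.* We have $\varphi_{\alpha+\gamma}=\varphi_\alpha\varphi_\gamma$ and $\varphi_\alpha=\varphi_{\alpha+\gamma}\overline{\varphi_\gamma}$. Hence $|\varphi_\gamma|=1$ near the origin, so every $\langle u,\gamma\rangle$ is constant. ∎

## 3 Extension to Arbitrary Operators

We first prove a D-S theorem suited to causal models. We then apply it to two functions and to many.

### 3.1 Darmois–Skitovich for Block Operators

Let $X$ be a random element of $H$ and $\varphi=\varphi_X$. Call $u\in H$ a *Gaussian direction* of $X$ if there is a vector $\kappa u\in H$ such that

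$$\varphi(v+tu)=\varphi(v)\,\varphi(tu)\,e^{-t\langle\kappa u,v\rangle}\qquad(v\in H,\ t\in\mathbb R). \tag{2}$$

Let $\Gamma(X)$ be the set of Gaussian directions. These are the directions whose score $\langle u,X\rangle$ is normal and can be regressed out of $X$ with an independent residual.

The vector $\kappa u$ is unique, since $\varphi\ne0$ near the origin. By (2), the function $t\mapsto\varphi(tu)e^{t^2\langle\kappa u,u\rangle/2}$ is continuous and multiplicative. So $\langle u,X\rangle$ is normal with variance $\langle\kappa u,u\rangle$. Applying (2) twice shows that $\Gamma(X)$ is a linear space and that $\kappa$ is linear. The scores in Gaussian directions are therefore jointly normal, and (2) shows that their covariances are $\langle\kappa u,u'\rangle$. In particular, $X$ is Gaussian if and only if $\Gamma(X)=H$.

**Lemma 4 (Gaussian part).**

(a) *We can write $X=g+r$, where $g$ and $r$ are independent, $g$ is centered Gaussian, and $\Gamma(X)=\operatorname{sp}(r)^\perp$. The covariance operator $K$ of $g$ agrees with $\kappa$ on $\Gamma(X)$ and satisfies*

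$$\langle Kv,v\rangle=\sup\{\langle\kappa u,v\rangle^2: u\in\Gamma(X),\ \langle\kappa u,u\rangle\le1\}. \tag{3}$$

*Thus the law of $X$ determines $K$ and the law of $r$. We call $K$ the Gaussian covariance of $X$, and $r$ its remainder.*

(b) *If $M$ is invertible, then $MX$ has Gaussian covariance $MKM^*$, and its remainder has the law of $Mr$.*

(c) *If $X$ has independent blocks $X_j$, then $\Gamma(X)=\bigoplus\Gamma(X_j)$, and $K$ is the direct sum of their Gaussian covariances. Moreover, $r$ has independent blocks distributed as their remainders.*

*Proof.* (a) For $u\in\Gamma(X)$, let $\xi(u)=\langle u,X\rangle-\mathbb E\langle u,X\rangle$. By Gram–Schmidt, choose at most countably many $u_k\in\Gamma(X)$ such that the $\xi_k=\xi(u_k)$ form an orthonormal basis of the $L^2$-closure of $\xi(\Gamma(X))$. Put $a_k=\kappa u_k$ and $g_m=\sum_{k\le m}\xi_ka_k$. Note that $\langle a_k,u_l\rangle=\delta_{kl}$.

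Given $v$, let $v'=v-\sum_{k\le m}\langle v,a_k\rangle u_k$. Then $\langle v,X-g_m\rangle$ differs from $\langle v',X\rangle$ by a constant, and $\langle a_k,v'\rangle=0$ for $k\le m$. By (2), $\varphi(v'+u)=\varphi(v')\varphi(u)$ for all $u$ in the span of $u_1,\dots,u_m$. Hence $X-g_m$ is independent of $(\xi_1,\dots,\xi_m)$.

It follows that $X-2g_m$ has the law of $X$, so

$$\Pr(\|g_m\|>t)\le2\Pr(\|X\|>t).$$

Gaussianity gives $\mathbb E\|g_m\|^4\le3(\mathbb E\|g_m\|^2)^2$. By the Paley–Zygmund inequality, $\|g_m\|^2$ is at least half its mean with probability at least $1/12$. These two bounds show that $\mathbb E\|g_m\|^2=\sum_{k\le m}\|a_k\|^2$ is bounded in $m$. So $g_m$ converges in $L^2$ to a centered Gaussian element $g$. The element $r=X-g$ is independent of the sequence $(\xi_k)$, and hence of $g$.

If $u\in\Gamma(X)$, then $\langle u,g\rangle=\sum_k\mathbb E[\xi_k\xi(u)]\xi_k=\xi(u)$, so $\langle u,r\rangle$ is constant. Conversely, suppose $\langle u,r\rangle$ is constant. Then the identity $\varphi(v)=e^{-\langle Kv,v\rangle/2}\varphi_r(v)$ gives (2) with $\kappa u=Ku$.

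By Cauchy–Schwarz, the supremum in (3) is at most $\langle Kv,v\rangle$. Finite combinations of the $u_k$ show that it is at least $\sum_k\langle a_k,v\rangle^2=\langle Kv,v\rangle$.

(b) By (2), $u\in\Gamma(MX)$ exactly when $M^*u\in\Gamma(X)$, and the associated vector is $M\kappa M^*u$. Now use (3) and $\varphi_r(v)=\varphi(v)e^{\langle Kv,v\rangle/2}$.

(c) If $u=(u_j)\in\Gamma(X)$, then $\varphi(tu)=\prod_j\varphi_{X_j}(tu_j)\ne0$. Taking $v\in H_j$ in (2) and cancelling shows that $u_j\in\Gamma(X_j)$, with associated vector $(\kappa u)_j$. The converse follows by multiplying the identities (2) for the blocks. The other claims again follow from (3) and the formula for $\varphi_r$. ∎

For nondegenerate $X$ we will often use

$$\langle Ku,u\rangle=\operatorname{Var}\langle u,X\rangle>0\qquad(0\ne u\in\Gamma(X)). \tag{4}$$

An idempotent operator $P$, not necessarily self-adjoint, *splits* $X$ if $PX$ and $(I-P)X$ are independent. The key step is that any two splittings commute on the remainder.

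**Lemma 5.** *If $P$ and $Q$ split $X$, then $(PQ-QP)r$ is constant.*

*Proof.* Put $A=P^*$, $B=Q^*$ and $B'=I-B$. For each $R\in\{A,B,B'\}$,

$$\varphi(v)=\varphi(Rv)\,\varphi(v-Rv)\qquad(v\in H). \tag{5}$$

Let $C=B'AB$ and $\tilde C=BAB'$, so that $AB-BA=C-\tilde C$. Replacing $Q$ by $I-Q$ exchanges $C$ and $\tilde C$. By Lemma 4(a), it therefore suffices to prove $\operatorname{ran}C\subseteq\Gamma(X)$. Below, a vector is *small* if it lies in a fixed ball about the origin, which we shrink finitely many times.

*Step 1: a local identity.* Let $\psi$ be the principal logarithm of $\varphi$ near the origin. For small $v,x,y$ put

$$D_v(x,y)=\psi(v+x+y)-\psi(v+x)-\psi(v+y)+\psi(v).$$

This vanishes if $x=0$ or $y=0$. By (5), $D_v(x,y)=D_{Rv}(Rx,Ry)+D_{v-Rv}(x-Rx,y-Ry)$. Consequently

$$D_v(Rx,y)=D_{Rv}(Rx,Ry)=D_v(x,Ry),$$

and this common value is unchanged when $v$ is replaced by $Rv$. Applying the identity with $R=B',A,B$ in turn gives

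$$D_v(Cx,y)=D_v(x,\tilde Cy).$$

The left side is unchanged by $v\mapsto B'v$, and the right side by $v\mapsto Bv$. Since $BB'=0$, both sides equal their value at $v=0$. Call this value $b(x,y)$.

By the definition of $D$, the left side equals $b(x,v+y)-b(x,v)$, and the right side equals $b(v+x,y)-b(v,y)$. Thus $b$ is locally additive in each argument. It is continuous and locally bounded, so it extends to a bounded $\mathbb R$-bilinear form on $H\times H$. The form is real-valued because $\psi(-v)=\overline{\psi(v)}$. For small $x,y$ we obtain

$$\varphi(Cx+y)=\varphi(Cx)\varphi(y)e^{b(x,y)},\qquad
\varphi(x+\tilde Cy)=\varphi(x)\varphi(\tilde Cy)e^{b(x,y)}. \tag{6}$$

*Step 2: analytic continuation.* Fix any $x$ and let $w=Cx$. For real $s,t$ near zero,

$$\psi((s+t)w)-\psi(sw)-\psi(tw)=st\,b(x,w).$$

So $\varphi(tw)$ agrees near zero with a normal characteristic function. Then $\langle w,X\rangle$ has the moments of a normal law and is therefore normal. The same argument applies to $\langle\tilde Cy,X\rangle$.

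Hence $\varphi(Cx)$ and $\varphi(\tilde Cy)$ never vanish. Also, for all $v,x,y$, the functions $t\mapsto\varphi(v+tCx)$ and $t\mapsto\varphi(v+t\tilde Cy)$ extend to entire functions. Replacing $y$ by $ty$ and continuing in $t$ proves the second identity in (6) for small $x$ and all $y$.

*Step 3: the zeros of $\varphi$.* Let $Z=\{v:\varphi(v)\ne0\}$. On $Z\times Z$ put $\rho(x,y)=\varphi(x+y)/(\varphi(x)\varphi(y))$. By (5), each $R\in\{A,B,B'\}$ maps $Z$ into $Z$, and

$$\rho(Rx,y)=\rho(Rx,Ry)=\rho(x,Ry).$$

For small $x$ and any $y\in Z$, Step 2 now gives $\rho(Cx,y)=\rho(x,\tilde Cy)=e^{b(x,y)}$. By analytic continuation along $tx$, the first identity in (6) holds for all $x\in H$ and $y\in Z$.

If $y\notin Z$, then $y+Cx\notin Z$. Otherwise that identity at $(-x,\,y+Cx)$ would give $\varphi(y)\ne0$. So the identity holds for all $x$ and $y$. This is (2) for $u=Cx$, with $\langle\kappa u,\cdot\rangle=-b(x,\cdot)$. ∎

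**Theorem 6.** *Let $h=(h_1,\dots,h_p)$ have independent blocks, with Gaussian covariances $K_j$ and remainders $r_j$. Let $M=(M_{ij})$ be an invertible operator from $\bigoplus_{j\le p}H_j$ to $\bigoplus_{i\le q}H_i'$. Then $Mh$ has independent blocks if and only if both of the following hold:*

(a) *$\sum_jM_{ij}K_jM_{kj}^*=0$ whenever $i\ne k$;*

(b) *each $r_j$ has the law of a sum $\sum_{i\le q}w_{ij}$ of independent elements of $H_j$ such that $M_{kj}w_{ij}$ is constant whenever $k\ne i$.*

*Proof.* For sufficiency, realize $h_j=g_j+\sum_iw_{ij}$ with all summands independent. Up to a constant, $(Mh)_i=(Mg)_i+\sum_jM_{ij}w_{ij}$. The elements $(Mg)_i$ are independent by (a). Hence the $(Mh)_i$ are independent.

For necessity, let $r$ be the remainder of $h$ and $K=\bigoplus K_j$. By Lemma 4(b,c), $MKM^*$ is block diagonal, which is (a). The same lemma shows that both $r$ and $Mr$ have independent blocks.

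Let $P_i'$ be the projection onto $H_i'$, and put $Q_i=M^{-1}P_i'M$. All $P_j$ and $Q_i$ split $h$. By Lemma 5,

$$w_{ij}:=P_jQ_ir=Q_iP_jr+\text{constant}.$$

The first expression shows that the families $(w_{ij})_j$, for $i=1,\dots,q$, are independent of one another. The second shows that each family has independent members. Finally, $\sum_iw_{ij}=P_jr$, and $P_k'Mw_{ij}$ is constant for $k\ne i$ because $P_k'MQ_i=0$. ∎

Only $M$ as a whole has to be invertible. This is automatic when $M$ maps the noise of one acyclic model to the noise of another.

### 3.2 LiNGAM for Two Random Functions

From now on, every noise $h_j$ is nondegenerate. We write $K_j$ for its Gaussian covariance and $r_j$ for its remainder, and we put $\Gamma_j=\Gamma(h_j)$ and $N_j=\Gamma_j^\perp=\operatorname{sp}(r_j)$. Define the linear space

$$\mathcal R_{ij}=\{A:H_j\to H_i\ \mid\ AN_j=\{0\},\ \ \operatorname{ran}(AK_j)\subseteq K_i\Gamma_i\}. \tag{7}$$

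**Theorem 7 (Identifiability of the causal direction).** *Consider model (1), and put $\Sigma=TK_1T^*+K_2$.*

(i) *The pair is reversible if and only if $r_1$ has the law of a sum $z+w$ of independent elements such that $Tz$ is constant and, for some $c<\infty$,*

$$\|K_1T^*v+x\|\le c\,\|\Sigma v+Tx+y\|\qquad(v\in H_2,\ x\in\operatorname{sp}(w),\ y\in N_2). \tag{8}$$

*If $T$ is injective, the condition is simply (8) with $\operatorname{sp}(w)=N_1$.*

(ii) *If $T$ is compact, the pair is reversible if and only if $T\in\mathcal R_{21}$.*

*Proof.* (i) For any $S$ we have $(f_1-Sf_2,\ f_2)=Mh$, where

$$M=\begin{pmatrix}I-ST&-S\\T&I\end{pmatrix}=\begin{pmatrix}I&-S\\0&I\end{pmatrix}\begin{pmatrix}I&0\\T&I\end{pmatrix}$$

is invertible. We apply Theorem 6. Condition (a) reads $S\Sigma=K_1T^*$. For $j=1$, condition (b) says that $r_1$ has the law of an independent sum $z+w$ with $Tz$ and $(I-ST)w$ constant. For $j=2$, it says that $Sr_2$ is constant, because $M_{22}=I$.

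So $S$ reverses the pair if and only if, for some independent decomposition $z+w$ with $Tz$ constant,

$$S\Sigma=K_1T^*,\qquad STx=x\ \ \text{for }x\in\operatorname{sp}(w),\qquad SN_2=\{0\}. \tag{9}$$

If (9) holds, then (8) holds with $c=\|S\|$. Conversely, (8) says that the map $\Sigma v+Tx+y\mapsto K_1T^*v+x$ is well defined and bounded. Extend it by continuity to the closure of its domain, and by zero on the orthogonal complement. The resulting operator satisfies (9).

If $T$ is injective, $z$ must be constant, so $\operatorname{sp}(w)=N_1$.

(ii) Suppose $S$ reverses the pair. We first show that $I-T^*S^*$ is injective. Let $x=T^*S^*x$ and $y=S^*x$. Then

$$\gamma:=\langle y,h_2\rangle=-\langle x,f_1-Sf_2\rangle,\qquad \langle y,f_2\rangle=\langle x,h_1\rangle+\gamma.$$

So $\gamma$ is independent of $\langle x,h_1\rangle$ and of $\langle x,h_1\rangle+\gamma$. By Lemma 3 and nondegeneracy, $y=0$, and hence $x=T^*y=0$.

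By the Fredholm alternative, $I-T^*S^*$ and its adjoint $I-ST$ are invertible. Now (9) forces $w$ to be constant. So $Tr_1$ is constant, that is, $TN_1=\{0\}$. Taking adjoints in (9) gives

$$K_2S^*=TK_1(I-T^*S^*),\qquad \operatorname{ran}S^*\subseteq\Gamma_2.$$

Therefore $\operatorname{ran}(TK_1)\subseteq K_2\Gamma_2$.

Conversely, let $T\in\mathcal R_{21}$. By Douglas's lemma, $TK_1=K_2R$ for an operator $R:H_1\to\Gamma_2$. Hence

$$\Sigma R=TK_1(I+T^*R).$$

If $(I+T^*R)x=0$, then $\langle K_2Rx,Rx\rangle\le\langle\Sigma Rx,Rx\rangle=0$. By (4), $Rx=0$, and so $x=0$. Thus $I+T^*R$ is invertible. Define $S$ by $S^*=R(I+T^*R)^{-1}$. Then $\Sigma S^*=TK_1$ and $\operatorname{ran}S^*\subseteq\Gamma_2$. So (9) holds with $z=r_1$ and $w=0$. ∎

For an invertible matrix $T$, part (ii) says that the pair is reversible exactly when $\Gamma_1=H_1$ and $\Gamma_2=H_2$. This recovers the theorem of Yang et al. (2024) for random vectors.

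In any dimension, (9) shows that a pair reversed by $S$ is Gaussian as soon as $T$, $S$ and $I-ST$ are injective. Conversely, by (i) and Douglas's lemma, a Gaussian pair is reversible exactly when $\operatorname{ran}(TK_1)\subseteq\operatorname{ran}\Sigma$.

### 3.3 Causal Orders in the Multivariate Case

Consider $p$ random functions satisfying

$$f_i=\sum_{j<i}T_{ij}f_j+h_i,\qquad i=1,\dots,p, \tag{10}$$

with independent nondegenerate noises. Write this as $f=Tf+h$ on $H=\bigoplus H_i$. The graph of $T$ has an edge $j\to i$ when $T_{ij}\ne0$. We call it a *Hasse edge* if it is the only directed path from $j$ to $i$.

A *representation* of $f$ is a block operator $T'$ with an acyclic graph such that $(I-T')f$ has independent blocks. This property depends only on the law of $f$. The model is *identifiable* if $T$ is its only representation. An order of the nodes is *admissible* if it is a topological order of some representation. Competing representations range over all bounded operators, even when $T$ is compact.

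We extend the search for exogenous variables of Shimizu et al. (2011) to sets. A set $V$ with complement $W$ is *exogenous* if $f_W-Cf_V$ is independent of $f_V$ for some operator $C$. The empty set and the full set count as exogenous. Put

$$L^V=T_{VW}(I-T_{WW})^{-1}:H_W\to H_V. \tag{11}$$

The block $L^V_{ij}$ is the sum of the operator products along all directed paths from $j$ to $i$ whose interior nodes lie in $W$.

**Lemma 8.**

(a) *The model is identifiable if and only if every admissible order is a topological order of $T$.*

(b) *An order is admissible if and only if all its initial segments are exogenous.*

(c) *A nonempty proper set $V$ is exogenous if and only if the pair $(h_W,\ L^Vh_W+h_V)$ is reversible.*

*Proof.* (a) It suffices to show that two representations $T',T''$ with a common topological order coincide. Let $U$ be the set of predecessors of $i$ in that order. The two residuals at $i$ are each independent of $f_U$, and they differ by $(T'-T'')_{iU}f_U$. This difference is constant by Lemma 3. As $f_U$ is nondegenerate, $T'_{iU}=T''_{iU}$.

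(b) Let $V$ be an initial segment of a topological order of a representation $T'$, and put $h'=(I-T')f$. Then $f_V$ is a function of $h_V'$, while $f_W-(I-T'_{WW})^{-1}T'_{WV}f_V$ is a function of $h'_W$. So $V$ is exogenous.

Conversely, for each $i$ take row $i$ of an operator $C$ belonging to its set $U$ of predecessors. The resulting residual is independent of $f_U$, and hence of the tuple of earlier residuals. These rows form a representation.

(c) From (10),

$$f_W=(I-T_{WW})^{-1}(T_{WV}f_V+h_W),\qquad Y:=L^Vh_W+h_V=Jf_V,$$

where $J=I-T_{VV}-L^VT_{WV}$. The operator $J$ is the Schur complement of the invertible block $I-T_{WW}$ in the invertible operator $I-T$, so it is invertible. The formula $S=((I-T_{WW})C-T_{WV})J^{-1}$ is thus a bijection between operators $C$ and $S$. Under it,

$$f_W-Cf_V=(I-T_{WW})^{-1}(h_W-SY).$$

The left side is independent of $f_V$ exactly when $h_W-SY$ is independent of $Y$. ∎

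**Theorem 9 (Identifiability of the causal graph).** *Consider model (10).*

(i) *An order is admissible if and only if, for each nonempty proper initial segment $V$, the pair $(h_W,\ L^Vh_W+h_V)$ satisfies the condition of Theorem 7(i). The model is identifiable whenever each Hasse edge has an endpoint $k$ with $\Gamma_k=\{0\}$.*

(ii) *If $T$ is compact, then $V$ is exogenous if and only if $L^V_{ij}\in\mathcal R_{ij}$ for all $i\in V$ and $j\notin V$. The model is identifiable if and only if*

$$T_{ij}\notin\mathcal R_{ij}\quad\text{for every Hasse edge } j\to i.$$

(iii) *If $T$ is compact, the admissible orders are exactly the linear extensions of a partial order $\preceq$.*

*Proof.* We start with an observation. Suppose the model is not identifiable. By Lemma 8(a), some admissible order inverts an edge. A longest directed path between the endpoints of that edge consists of Hasse edges, so the order also inverts a Hasse edge $j\to i$. The initial segment $V$ ending at $i$ is then exogenous and omits $j$, and

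$$L^V_{ij}=T_{ij}\ne0. \tag{12}$$

(i) The first claim follows from Lemma 8(b,c) and Theorem 7(i). For the second, let $V$ be exogenous, $i\in V$ and $j\in W$. By (12), it suffices to show that $L^V_{ij}=0$ if $\Gamma_i$ or $\Gamma_j$ is trivial. Write $L=L^V$ and $Y=Lh_W+h_V$. Let $S$ reverse the pair $(h_W,Y)$, and put $e=h_W-SY$.

Suppose $\Gamma_i=\{0\}$. By (9) and Lemma 4(c), $S$ vanishes on $H_i$. So $e$ is a function of the noises other than $h_i$, and is independent of $h_i$. Since $Le+h_V=(I-LS)Y$, the element $(Le)_i+h_i$ is also independent of $e$. By Lemma 3, $(Le)_i$ is constant. But $e$ is nondegenerate, because $(e,Y)$ is an invertible image of $h$. So row $i$ of $L$ is zero.

Suppose $\Gamma_j=\{0\}$, so that $K_j=0$. Let $K_V,K_W$ be the Gaussian covariances of $h_V,h_W$. For $x\in H_j$, (9) gives $S^*x\in\Gamma(h_V)$ and

$$(LK_WL^*+K_V)S^*x=LK_Wx=0.$$

By (4), $S^*x=0$. Hence $e_j=h_j$, and $h_j$ is independent of $Y_i$. It is also independent of $Y_i-L_{ij}h_j$. Lemma 3 and nondegeneracy give $L_{ij}=0$.

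(ii) The operator $L^V$ is compact, and by Lemma 4(c) both conditions in (7) can be checked block by block. So the first claim follows from Lemma 8(c) and Theorem 7(ii). If the model is not identifiable, (12) then gives a Hasse edge with $T_{ij}\in\mathcal R_{ij}$.

Conversely, let $j\to i$ be such an edge. Let $U$ be the set of proper ancestors of $i$ other than $j$. As the edge is a Hasse edge, $U$ contains the parents of all its members. It also contains the parents of $j$. List $U$ in topological order, then $i$, then $j$, and then the other nodes in topological order.

For $V=U\cup\{i\}$, the only nonzero block of $L^V$ is $T_{ij}$. Every other initial segment is closed under taking parents and has $L^V=0$. So the order is admissible, although it inverts $j\to i$.

(iii) We show that exogenous sets are closed under intersection and union. Let $\mathcal R$ be the space of operators on $H$ whose $(i,j)$ block lies in $\mathcal R_{ij}$ for all $i,j$. By (7), $\mathcal R_{ik}\mathcal R_{kj}\subseteq\mathcal R_{ij}$, so $\mathcal R$ is closed under products.

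Extend $L^V$ by zero to an operator on $H$. It is strictly lower triangular, and $V$ is exogenous exactly when $L^V\in\mathcal R$. By (11),

$$\Lambda_W:=(I-T)H_W=(I-L^V)H_W=\ker(P_V+L^V). \tag{13}$$

The space $\Lambda_W$ increases with $W$. Now let $V_1,V_2$ be exogenous, with complements $W_1,W_2$.

For $V=V_1\cap V_2$, put $A=L^{V_1}+L^{V_2}P_{W_2\setminus W_1}\in\mathcal R$. By (13), $I-A$ maps $H_{W_1}$ into $\Lambda_{W_1}$ and $H_{W_2\setminus W_1}$ into $\Lambda_{W_2}$. So it maps $H_W$ into $\Lambda_W$. Hence $(P_V+L^V)(I-A)P_W=0$, which gives

$$L^V=A_{VW}(I-A_{WW})^{-1}.$$

For $V=V_1\cup V_2$, put $A=L^{V_1}+P_{V_2\setminus V_1}L^{V_2}\in\mathcal R$. The operator

$$P_V+A=(P_{V_1}+L^{V_1})+P_{V_2\setminus V_1}(P_{V_2}+L^{V_2})$$

vanishes on $\Lambda_W\subseteq\Lambda_{W_1}\cap\Lambda_{W_2}$. Hence $(P_V+A)(I-L^V)P_W=0$, which gives

$$L^V=(I+A_{VV})^{-1}A_{VW}.$$

In both cases $A$ is strictly lower triangular, so the inverse is a finite Neumann series. Therefore $L^V\in\mathcal R$.

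The rest is the classical correspondence between rings of sets and partial orders (Birkhoff, 1937). Let $V(i)$ be the smallest exogenous set containing $i$, and write $j\preceq i$ if $j\in V(i)$. This relation is reflexive, and it is transitive by minimality. It is antisymmetric because $V(i)\subseteq\{1,\dots,i\}$. A set is exogenous exactly when it contains $V(i)$ for each of its members $i$. Lemma 8(b) completes the proof. ∎

Thus $j\preceq i$ records exactly the precedence relations that the distribution forces. The next result shows how often the whole model is determined.

**Corollary 10.** *Fix a directed acyclic graph and nondegenerate noise laws, and place a Hilbert–Schmidt operator on each edge.*

(a) *Suppose some Hasse edge $j\to i$ has $h_i$ and $h_j$ Gaussian and $\dim H_i<\infty$. Then no choice of nonzero operators gives an identifiable model.*

(b) *Otherwise, the model is identifiable for all choices outside a meagre subset of the Hilbert space of coefficients. In particular, this holds for arbitrary nondegenerate noises when all $H_i$ are infinite-dimensional.*

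*Proof.* In case (a), $N_j=\{0\}$ and $K_i\Gamma_i=H_i$. So $\mathcal R_{ij}$ contains every operator, and Theorem 9(ii) applies.

In case (b), fix a Hasse edge $j\to i$. We first find a rank-one operator outside $\mathcal R_{ij}$. If $h_j$ is non-Gaussian, take one that does not vanish on $N_j$. If $h_j$ is Gaussian, then $K_j$ is injective and $K_i\Gamma_i\ne H_i$. The latter holds by compactness of $K_i$ when $\dim H_i=\infty$, and because $\Gamma_i\ne H_i$ otherwise. Take $\langle x,\cdot\rangle y$ with $x\ne0$ and $y\notin K_i\Gamma_i$.

So the coefficient families with $T_{ij}\in\mathcal R_{ij}$ form a proper subspace. By Douglas's lemma, it is the union over $m\in\mathbb N$ of the sets

$$\{T:\ T_{ij}N_j=\{0\},\ \ T_{ij}K_j=K_iR\text{ for some }R:H_j\to\Gamma_i\text{ with }\|R\|\le m\}.$$

These sets are closed by Proposition 2(3), and they have empty interior because they lie in a proper subspace. The families with a vanishing edge coefficient also form a meagre set. Outside all these sets, Theorem 9(ii) gives identifiability. ∎

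## 4 The Procedure

Gaussian functions truncated to finitely many principal components admit every causal order. It is therefore natural to ask whether the identifiability above can be detected from samples. We show that it can.

Let $\hat\varphi_n$ be the empirical characteristic functional of $n$ independent copies of $f$. Fix a Borel probability measure $\mu$ with full support on $H$, and put

$$\Delta_n(T')=\int_H\Big|\hat\varphi_n\big((I-T')^*u\big)-\prod_{i=1}^p\hat\varphi_n\big((I-T')^*P_iu\big)\Big|^2\mu(du).$$

Contrasts of this type are used in independent component analysis (Eriksson and Koivunen, 2003; Chen and Bickel, 2005). We combine it with a Tikhonov-type penalty. Let $\hat T_n$ minimize

$$\Delta_n(T')+n^{-1/3}\|T'\| \tag{14}$$

to within $1/n$ over all $T'$ with an acyclic graph, and let $\hat\pi_n$ be a topological order of $\hat T_n$.

**Theorem 11.** *Under model (10), almost surely $\hat\pi_n$ is admissible for all large $n$. If the model is identifiable, then almost surely $\hat\pi_n$ is eventually a topological order of $T$, and $\hat T_n\to T$ in the weak operator topology. If $T$ is Hilbert–Schmidt and (14) uses that norm, the same statements hold with convergence in Hilbert–Schmidt norm.*

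*Proof.* We have $\mathbb E|\hat\varphi_n(u)-\varphi_f(u)|^4=O(n^{-2})$ uniformly in $u$. Since $(I-T)f$ has independent blocks, Jensen's inequality gives $\mathbb E\Delta_n(T)^2=O(n^{-2})$. Hence $\sum_n\mathbb E(n^{1/3}\Delta_n(T))^2<\infty$, and $n^{1/3}\Delta_n(T)\to0$ almost surely. Comparing (14) at $\hat T_n$ and at $T$ yields

$$\limsup_n\|\hat T_n\|\le\|T\|,\qquad\Delta_n(\hat T_n)\to0. \tag{15}$$

Almost surely the empirical laws converge weakly to the law of $f$, and so are uniformly tight. Fix an outcome for which this and (15) hold. If $u_n\to u$ weakly in $H$, then $e^{\mathrm i\langle u_n,\cdot\rangle}\to e^{\mathrm i\langle u,\cdot\rangle}$ uniformly on compact sets. Therefore $\hat\varphi_n(u_n)\to\varphi_f(u)$, and the same holds along subsequences.

Suppose $\hat\pi_n=\pi$ along a subsequence. By (15), a further subsequence of $\hat T_n$ converges in the weak operator topology to some $T'$, and $\pi$ is a topological order of $T'$. By dominated convergence and (15),

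$$\varphi_f\big((I-T')^*u\big)=\prod_i\varphi_f\big((I-T')^*P_iu\big)$$

for $\mu$-almost every $u$, and hence for every $u$ by continuity. So $T'$ is a representation and $\pi$ is admissible. As there are finitely many orders, the first claim follows.

If the model is identifiable, every such limit equals $T$, which proves the second claim. In the Hilbert–Schmidt case, (15) then gives weak convergence in the Hilbert space of such operators together with convergence of norms. This implies norm convergence. ∎

Theorem 11 uses fully observed functions. It makes no claim about rates or about the cost of minimizing (14).

### 4.1 Algorithm

Given a compact $T$ and the noise laws, the partial order of Theorem 9(iii) can be found with $O(p^3)$ tests of membership in the spaces (7).

> **Algorithm 1 (the nodes $j$ with $j\preceq i$).**
> 1. Set $V=\{i\}$.
> 2. For $j=i-1,\dots,1$: if $L^V_{kj}\notin\mathcal R_{kj}$ for some $k\in V$, add $j$ to $V$.
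> 3. Return $V$.

**Lemma 12.** *Algorithm 1 returns $V(i)$.*

*Proof.* For $j\notin V$, column $j$ of $L^V$ depends only on $V\cap\{j+1,\dots,p\}$. So a column that passes its test is unaffected by later steps, and the columns with $j>i$ are zero. The output is therefore exogenous and contains $V(i)$.

Suppose it contains other nodes, and let $j$ be the largest of them. The column tested at step $j$ was then column $j$ of $L^{V(i)}$. That column passes the test, so $j$ was not added, a contradiction. ∎

## 5 Examples

The first two examples have $T=I$ and injective noise covariances. They show that neither implication in the infinite-dimensional theorem of Yang et al. (2024) holds as stated.

**Example 1 (Gaussian but identifiable).** On $\bigoplus_{m\ge1}\mathbb R^2$, let $h_1,h_2$ be centered Gaussian with

$$K_1=\bigoplus_m2^{-m}\begin{pmatrix}2&1/m\\1/m&2/m^2\end{pmatrix},\qquad
K_2=\bigoplus_m2^{-m}\begin{pmatrix}2&-1/m\\-1/m&2/m^2\end{pmatrix}.$$

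Both operators are positive, injective and trace class. For the second unit vector $v_m$ of block $m$, we have $\|K_1v_m\|\ge2^{-m}/m$ and $\|(K_1+K_2)v_m\|=4\cdot2^{-m}/m^2$. So (8) fails, and the direction is identifiable.

**Example 2 (non-Gaussian but reversible).** On $\ell^2$, let $B$ be the backward shift, and let $k_s=(1,s,s^2,\dots)$ for $|s|<1$. Then $Bk_s=sk_s$. The operator $S=I-B/2$ is invertible and fixes $k_0$. With $s_m=2^{-m}$, let $g_1,g_2$ be independent centered Gaussian elements with covariances

$$C_1=\sum_{m\ge1}4^{-m}\Big(1-\frac{s_m}2\Big)\langle k_{s_m},\cdot\rangle k_{s_m},\qquad
C_2=\sum_{m\ge1}4^{-m}\,\frac{s_m}2\,\langle k_{s_m},\cdot\rangle k_{s_m}.$$

Both are trace class. They are injective, because an analytic function $s\mapsto\langle u,k_s\rangle$ that vanishes at all $s_m$ is zero. Also $S(C_1+C_2)=C_1$, so $g_1-S(g_1+g_2)$ is independent of $g_1+g_2$.

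Let $\zeta$ be uniform on $[-1,1]$ and independent of $(g_1,g_2)$. Put

$$f_1=g_1+\zeta k_0,\qquad f_2=f_1+g_2.$$

Both functions are non-Gaussian, since their first coordinates have a nonzero fourth cumulant. Nevertheless, $f_1-Sf_2=g_1-S(g_1+g_2)$ is independent of $f_2$.

Here both $T$ and $S$ are invertible. The step of the earlier proof that fails is the invertibility of $I-ST$, which equals $B/2$.

**Example 3 (an integral operator).** Let $h_1,h_2$ be independent Brownian motions in $L^2[0,1]$, and let $(Tx)(t)=\int_0^tx(s)\,ds$. The range of the Brownian covariance consists of the functions $x\in W^{2,2}[0,1]$ with $x(0)=x'(1)=0$. It contains $x(t)=\sin(\pi t/2)$ but not $Tx$, since $(Tx)'(1)=1$. By Theorem 7(ii), the direction is identifiable.

**Example 4 (compactness is needed in Theorem 9(ii,iii)).** Let $z_1,z_2,z_3$ be independent standard normal variables, and consider two scalar models:

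$$\begin{aligned}
\text{(A)}\quad&x_1=z_1,&&x_2=z_2,&&x_3=x_1+\varepsilon x_2+\varepsilon z_3;\\
\text{(B)}\quad&x_1=z_1,&&x_2=\varepsilon x_1+\varepsilon z_2,&&x_3=x_1+\varepsilon z_3.
\end{aligned}$$

Define $f_1,f_2,f_3\in\ell^2$ by letting their $m$-th coordinates be $2^{-m}(x_1,x_2,x_3)$, independently over $m$. Take $\varepsilon=1/m$, and use (A) for odd $m$ and (B) for even $m$. Then $T_{21}$ and $T_{32}$ are compact, while $T_{31}=I$.

The Hasse edges are $1\to2$ and $2\to3$. Reversing either pair $(h_j,\ T_{ij}h_j+h_i)$ would require the diagonal coefficient $m/2$ for infinitely many $m$. So $T_{ij}\notin\mathcal R_{ij}$ for both. However, the regressions in the order $3,2,1$ are as follows.

| Model | $\mathbb E[x_2\mid x_3]$ | $\mathbb E[x_1\mid x_2,x_3]$ |
|---|---|---|
| (A) | $\varepsilon x_3/(1+2\varepsilon^2)$ | $(x_3-\varepsilon x_2)/(1+\varepsilon^2)$ |
| (B) | $\varepsilon x_3/(1+\varepsilon^2)$ | $(x_3+\varepsilon x_2)/(1+2\varepsilon^2)$ |

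All coefficients are at most one in absolute value. So the order $3,2,1$ is admissible, and the model is not identifiable.

Only the trivial partial order has both $1,2,3$ and $3,2,1$ as linear extensions. Yet $2,1,3$ is not admissible, because $(f_1,f_2)$ is not reversible. So the conclusion of Theorem 9(iii) fails as well.

## 6 Conclusion

We have characterized identifiability of functional linear acyclic models with bounded operators and nondegenerate noise. In infinite dimension, non-Gaussianity is neither necessary nor sufficient. For compact operators, a Hasse edge can be reversed exactly when its operator annihilates the non-Gaussian remainder of the parent's noise and satisfies the range inclusion in (7). All equivalent models are then described by one partial order.

As in Func-LiNGAM, identifiability here is relative to the class of bounded operators, and the Gaussian results depend on that choice. Convergence rates and discretely observed curves remain to be studied.
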